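# Context Attacks of Unknown Budget $C$ Cost Linear Contextual Bandits $(1+o(1))C$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Hsieh and Sharpnack (2022) studied linear contextual bandits in which an attacker with an unknown budget $C$ alters the rewards or the contexts. They proved a regret bound of $\tilde O(d^{1/2}(C+1)T^{3/4}+d^{3/2}CT^{1/4})$. We determine the minimax regret under their context attack, up to logarithms, for every number of arms and every $T\ge d^2$. For any $\eta\in(0,1]$, an algorithm that does not know $C$ has regret $(1+\eta)C+\tilde O(B/\eta^2)$, where $B$ is the minimax rate without an attacker. The coefficient of $C$ contains no dimension and no logarithm, and it cannot be made smaller than one. We also show that any algorithm that tolerates reward attacks can be given this protection against context attacks at a polylogarithmic cost. The results are statistical: our algorithms do not run in polynomial time.

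## 1 INTRODUCTION

In a linear contextual bandit, a player repeatedly chooses among $K$ arms described by $d$-dimensional feature vectors. It observes a noisy reward whose mean is linear in the chosen vector, and it tries to keep its regret over $T$ rounds small. In recommendation and advertising, both features and rewards may come from parties with an interest in the outcome. Small manipulations of either can defeat the standard algorithms (Garcelon et al., 2020).

Ding, Hsieh and Sharpnack (2022) asked for a defense that knows neither the attacker's budget $C$ nor its target. Their RobustBandit algorithm has expected regret
$$\tilde O\big(d^{1/2}(C+1)T^{3/4}+d^{3/2}CT^{1/4}\big)\tag{1}$$
under both kinds of attack.

Two later results set the benchmark. He et al. (2022) obtained $\tilde O(d\sqrt T+dC)$ for a known budget. Jin (2026) showed that, with adaptive contexts and no attacker, the minimax regret for $T\ge d^2$ is, up to logarithms,
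$$B=(k\kappa)^{1/4}\sqrt{dT},\qquad k=\min\{K,d\},\quad \kappa=\log\big(2T\min\{K,5^d\}\big).\tag{2}$$
This is about $K^{1/4}\sqrt{dT}$ for $K\le d$, about $d^{3/4}\sqrt T$ for polynomially many arms, and never more than $\tilde O(d\sqrt T)$.

We show that a context attack adds essentially nothing to this rate beyond its own budget. Our contributions are as follows.

1. We propose TieredBandit, which is told neither the budget nor the type of attack. Its regret under context attacks is $(1+\eta)C+\tilde O(B/\eta^2)$ for every $C$. It improves on (1) under reward attacks as well (Theorem 2).
2. Both the rate $B$ and the leading constant $1$ are optimal, even for a player who knows $C$ (Theorem 1).
3. We give a reduction that adds this protection to any algorithm designed for reward attacks (Theorem 3). In particular, one algorithm has regret $\tilde O(d\sqrt T)$ under reward attacks with $C\le\sqrt T$, and $(1+o(1))C+\tilde O(d\sqrt T)$ under all context attacks.

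**Notations:** $\mathbb B$ is the Euclidean unit ball, $\|x\|_V=\sqrt{x^\top Vx}$, and $\Pi_V$ is projection onto $\mathbb B$ in this norm. We write $z_+=\max\{z,0\}$ and $\ell=2+2\sqrt{\log T}$, with $T\ge2$. The symbol $\tilde O$ hides powers of $\log(dT)$ only.

## 2 RELATED WORK

A context attack shifts the mean reward of each arm away from the linear model before the arm is chosen. Results on corrupted rewards therefore apply to it.

Lykouris et al. (2018) introduced such corruptions for multi-armed bandits. For linear contextual bandits, Wei et al. (2022) obtained $\tilde O(d^{4.5}\sqrt T+d^4C)$. Their model selection scheme removes the need to know $C$, but it inherits the coefficient of $C$ from its base algorithm. Hanna et al. (2023) obtained $\tilde O(d\sqrt T+d^{3/2}C)$ for i.i.d. contexts. For a fixed set of arms, Liu et al. (2024) reduced the coefficient to $\sqrt d$.

These papers charge the attacker only for the largest shift in each round, and under that accounting the factor $\sqrt d$ is necessary (Lattimore et al., 2020). We keep the accounting of Ding et al., which charges for every altered arm. There the factor turns out to be unnecessary.

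Against an attacker who alters a reward after seeing the pulled arm, the optimal cost is $dC$ up to logarithms (Bogunovic et al., 2021; He et al., 2022). Di and Gu (2026) extend this to adversarial rewards on a fixed set of arms.

One simple baseline already has coefficient one. Run EXP4 (Auer et al., 2002) over the greedy policies of a $1/T$-cover of $\mathbb B$. Under context attacks its regret is $C+\tilde O(\sqrt{KdT})$. The second term exceeds $B$ by at least about $K^{1/4}$, and it is vacuous for large $K$.

*Table 1: Regret under context attacks, omitting logarithms in terms other than $C$ and $(1+o(1))C$.*

| Algorithm | Adaptive contexts | Unknown budget | Regret |
|---|---|---|---|
| RobustBandit (Ding et al.) | ✓ | ✓ | Equation (1) |
| COBE+VOFUL (Wei et al.) | ✓ | ✓ | $d^{4.5}\sqrt T+d^4C$ |
| CW-OFUL (He et al.) | ✓ | ✗ | $d\sqrt T+dC$ |
| Phased elimination (Liu et al.) | ✗ | ✗ | $\sqrt{dT\log K}+\sqrt d\,C$ |
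| EXP4 on a cover | ✓ | ✓ | $\sqrt{KdT}+C$ |
| Repair-IX, Repair-Geo (Jin) | ✓ | no attacker | $B$ |
| **TieredBandit (this work)** | ✓ | ✓ | $B+(1+o(1))C$ |

Our method uses several earlier ideas.

- Repair experts, and charging their uncertainty to the pulled arm, are due to Jin (2026).
- The regression weights are those of He et al. (2022).
- The saddle-point step, including Lemma 2, follows the algorithmic information ratio of Xu and Zeevi (2023); see also Lattimore and György (2021). We bound its value by Thompson sampling, as in Russo and Van Roy (2016).
- That infrequent sampling dilutes an attack goes back to Lykouris et al. (2018).
- Section 6 borrows the decreasing sampling rate of Wei et al. (2022) and the negative regret terms of Agarwal et al. (2017).

The new ingredients are the capped tiers and the decoupling argument of Lemma 3.

## 3 PROBLEM SETTING

An unknown $\theta\in\mathbb B$ is fixed. In round $t$ the environment chooses true features $x_{t,a}\in\mathbb B$ for $a\in[K]$. These may depend on $\theta$, the whole past and private randomness. Put $\mu_t(a)=x_{t,a}^\top\theta$. We take $K$ finite; Remark 3 treats infinitely many arms.

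**Attack context.** The attacker sees the true features and displays $\tilde x_{t,a}\in\mathbb B$ in their place, at cost $c_t=\sum_a\|\tilde x_{t,a}-x_{t,a}\|$. The player then draws an arm $a_t$, which earns $Y_t=\mu_t(a_t)+\epsilon_t$.

**Attack rewards.** The attacker sees $a_t$ and $Y_t$ and reports $\tilde Y_t=Y_t+c_t'$, at cost $|c_t'|$.

Let $\mathcal G_t$ be generated by everything up to and including the player's draw in round $t$. Given $\mathcal G_t$, the noise $\epsilon_t$ is centered and $1$-sub-Gaussian. This includes the rewards in $[0,1]$ assumed by Ding et al. The attacker knows $\theta$, the algorithm and the past, but it cannot foresee random draws that have not yet been made.

An attack has budget $C$ if its total cost is always at most $C$. Our main bound needs only the expected costs
$$C_c=\mathbb E\sum_tc_t,\qquad C_r=\mathbb E\sum_t|c_t'|.$$
The regret is $R(T)=\sum_{t=1}^T(\max_a\mu_t(a)-\mu_t(a_t))$.

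## 4 LIMITS UNDER KNOWN ATTACK BUDGET

We first record what is impossible even when the budget is known.

**Theorem 1.** *Let $d,K\ge2$, and fix any algorithm.*

*(a) (Jin, 2026, Theorem 1.) Let $T\ge d^2$. There is an unattacked instance with standard Gaussian noise whose expected regret is $\Omega(K^{1/4}\sqrt{dT})$ if $K\le d$, and*
$$\Omega\Big(\sqrt{dT}\,\min\big\{\sqrt d,\ (d\log K/\log 2d)^{1/4}\big\}\Big)$$
*if $K\ge d$. Both rates equal $B$ up to powers of $\log T$.*

*(b) For every integer $1\le C\le T$, there is an instance with a context attack of budget $C$ such that*
$$\mathbb E[R(T)]\ge\Big(1-\frac CT\Big)\Big(C-\frac{\sqrt C}2\Big).$$

Part (b) is proved in Section 8.1.

## 5 PROPOSED ALGORITHM - TieredBandit

### 5.1 Learning under unknown attacks

The player draws an arm together with a *tier* $j$, and each tier keeps its own regression. No arm may be drawn in tier $j$ with probability above $2^{-j}$. In expectation, at most a $2^{-j}$ fraction of a context attack therefore reaches that regression. In the analysis, tier $j$ serves arms that span about $2^j$ dimensions, so an error in that tier has a price proportional to $2^j$. The two factors cancel.

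Fix $\eta\in(0,1]$. With $k,\kappa,B$ as in (2), set $\rho=(k\kappa)^{1/4}$, $\bar K=\min\{K,5^d\}$ and
$$J=\lfloor\log_2k\rfloor,\qquad \Lambda_j=\frac{2^jT}{B}\quad(0\le j\le J),\qquad \tau=\sqrt{\frac dT},\qquad \alpha=\frac{80\ell^3\rho}{\eta}.$$
We assume $B\le T$, since otherwise the trivial bound $R(T)\le2T$ suffices. Then $k\le d\le B\le T$. Also $\kappa\le\log(2T)+2k\le k\ell^2$. Hence
$$J+1\le\ell^2,\qquad 1\le\kappa\le\ell\rho^2,\qquad \Lambda_j\ge1,\qquad \sum_j\Lambda_j\le\frac{2kT}B\le2B.\tag{3}$$

**Rounding.** The player clips $\tilde Y_t$ to $[-\ell,\ell]$ and draws $y_t\in\{-\ell,\ell\}$ with the clipped value as its mean. Let $b_t=\mathbb E[y_t\mid\mathcal G_t]-\mu_t(a_t)$. Clipping is $1$-Lipschitz, and
$$\mathbb E[(|\epsilon_t|-\ell+1)_+\mid\mathcal G_t]\le2e^{-(\ell-1)^2/2}\le T^{-2}.$$
Therefore
$$|b_t|\le\mathbb E[|c_t'|\mid\mathcal G_t]+T^{-2},\qquad \bar b:=\mathbb E\sum_t|b_t|\le C_r+\frac1T.\tag{4}$$

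**Experts.** We omit the round index when it is clear. Tier $j$ has a matrix $V_j$ and widths $w_j(a)=\|\tilde x_a\|_{V_j^{-1}}$. It also has $\bar K$ unit vectors $u_{j,i}$, called *probes*.

- If $K\le5^d$, then $u_{j,a}=V_j^{-1/2}\tilde x_a/w_j(a)$, or any unit vector if $w_j(a)=0$.
- Otherwise the probes are a fixed $1/2$-cover of the unit sphere.

An *instruction* is either "pass" or a pair $(i,\pm)$ with $i\in[\bar K]$. The prior $P_0$ gives probability $1-1/T$ to "pass" and $1/(2\bar KT)$ to each pair.

An *expert* in round $t$ is a string of $t$ instructions. In tier $j$, expert $e$ carries an estimate $\vartheta_j^e\in\mathbb B$. It inherits this estimate from its prefix and then executes its last instruction. "Pass" does nothing, and $(i,\pm)$ performs the *repair*
$$\vartheta_j^e\leftarrow\Pi_{V_j}\big(\vartheta_j^e\pm\alpha V_j^{-1/2}u_{j,i}\big).$$
Each tier keeps a distribution $q_j$ over the experts.

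**The one-round game.** The player's strategies are
$$\mathcal P=\big\{\text{distributions }p\text{ on }[K]\times\{0,\dots,J\}\ :\ p(a,j)\le2^{-j}\big\}.$$
A *scenario* $s=(\mu,\vartheta,e_0,\dots,e_J)$ consists of means $\mu\in[-1,1]^K$, a parameter $\vartheta\in\mathbb B$, and one expert for each tier. Define
$$\delta(a)=\mu(a)-\tilde x_a^\top\vartheta,\qquad \mathrm{err}_j=\max_a\big(|\tilde x_a^\top(\vartheta_j^{e_j}-\vartheta)|-2\alpha w_j(a)\big)_+\le2,$$
$$L(a,j;s)=\max_{a'}\mu(a')-\mu(a)-4\alpha w_j(a)-2\sum_i\mathrm{err}_i-\Big(1+\frac\eta2\Big)\|\delta\|_1 .$$

In scenario $s$, pulling $a$ returns $y\in\{-\ell,\ell\}$ with mean $\mu(a)$. Each outcome has probability in $[1/4,3/4]$. For a distribution $\nu$ on scenarios, let $\nu_i(\cdot\mid a,y)$ be the resulting posterior of $e_i$. Put
$$\psi(s;p,\nu)=\mathbb E_{(a,j)\sim p,\ y}\Big[L(a,j;s)-\sum_i\Lambda_i\log\frac{\nu_i(e_i\mid a,y)}{q_i(e_i)}\Big],\qquad F(p,\nu)=\mathbb E_{s\sim\nu}\,\psi(s;p,\nu).$$

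> **Algorithm 1: TieredBandit**
>
> **Input:** $T,d,K,\eta$. Each tier starts with $V_j=I$ and with the empty expert, whose estimate is $0$ and whose weight $r_j$ is $1$.
>
> For $t=1,\dots,T$:
> 1. Observe the displayed features. In every tier, extend each expert $e$ by each instruction $\iota$, execute $\iota$, and set $q_j(e\iota)=r_j(e)P_0(\iota)$.
> 2. Take a saddle point $(p,\nu)$ of $\min_{p\in\mathcal P}\max_\nu F(p,\nu)$.
> 3. Draw $(a_t,j_t)\sim p$, pull $a_t$, and form $y_t$.
> 4. In every tier, set $r_j=\nu_j(\cdot\mid a_t,y_t)$.
> 5. In tier $j=j_t$ only, put $X=\tilde x_{t,a_t}$, $\omega=\min\{1,\tau/w_j(a_t)\}$ and $V'=V_j+\omega XX^\top$. Replace every $\vartheta_j^e$ by $\Pi_{V'}\big(V'^{-1}(V_j\vartheta_j^e+\omega Xy_t)\big)$, and then replace $V_j$ by $V'$.

### 5.2 Regret analysis

The three lemmas below are proved in Section 8.

In each tier we follow an *ideal expert*, built one instruction at a time. Suppose its inherited estimate $\vartheta$ satisfies $|u_{j,i}^\top V_j^{1/2}(\theta-\vartheta)|>\alpha$ for some $i$. It then repairs along the first such probe, with the sign of that inner product. Otherwise it passes. Its instruction in round $t$ is thus determined before the player's draw.

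When it passes, either choice of probes gives
$$|\tilde x_{t,a}^\top(\vartheta-\theta)|\le2\alpha w_j(a)\qquad\text{for all }a.\tag{5}$$
For the cover this uses $\|z\|\le2\max_i|u_{j,i}^\top z|$. Let $M_j$ be the number of repairs made by the ideal expert of tier $j$.

**Lemma 1.** *For every tier $j$,*
$$\sum_{t:\,j_t=j}w_j(a_t)\le2\ell^2\sqrt{dT},\qquad \mathbb E M_j\le\frac{10d\ell^4}{\alpha^2}+\frac{8\tau}\alpha\big(2^{-j}C_c+\bar b\big).$$

**Lemma 2.** *If every $q_j$ has full support, then $F$ has a saddle point. At any saddle point $(p,\nu)$, all posteriors $\nu_j(\cdot\mid a,y)$ have full support, and $\psi(s;p,\nu)\le F(p,\nu)$ for every scenario $s$.*

By induction on $t$, the algorithm is therefore well defined.

**Lemma 3.** *For every $\nu$ there is a $p\in\mathcal P$ with $F(p,\nu)\le9\ell^6B/(\eta^2T)$.*

**Theorem 2.** *Under any attack on contexts, rewards or both, Algorithm 1 satisfies*
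$$\mathbb E[R(T)]\le(1+\eta)\,C_c+\frac{2kT}{B}\,C_r+\frac{650\,\ell^7}{\eta^2}\,B .$$

*Proof.* Let $s_t$ be the scenario formed by $\mu_t$, $\theta$ and the ideal experts $e_{t,0},\dots,e_{t,J}$. It is determined before the draw in round $t$. At the saddle point, $p$ minimizes $F(\cdot,\nu)$, so Lemmas 2 and 3 give
$$\psi(s_t;p,\nu)\le\frac{9\ell^6B}{\eta^2T}.\tag{6}$$
In this scenario $\|\delta\|_1\le c_t$. By (5), $\mathrm{err}_j$ vanishes unless tier $j$ makes a repair, so its sum over all rounds is at most $2M_j$.

In $\psi$ the outcome has mean $\mu_t(a_t)$, whereas the actual $y_t$ has mean $\mu_t(a_t)+b_t$. The two laws are at total variation distance $|b_t|/(2\ell)$. By Bayes' rule, $\log\nu_j(e\mid a,y)$ is within $\log3$ of $\log\nu(e_j=e)$ for both values of $y$. Using the actual law therefore changes the left side of (6) by at most the conditional expectation of
$$\frac{\log3}{\ell}\,|b_t|\sum_j\Lambda_j\le\frac{kT}B|b_t|.$$

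The logarithms telescope along the ideal expert, whose instructions we call $\iota_1,\dots,\iota_T$:
$$\sum_t\log\frac{r_{t,j}(e_{t,j})}{q_{t,j}(e_{t,j})}=\log r_{T,j}(e_{T,j})+\sum_t\log\frac1{P_0(\iota_t)}\le2+\kappa M_j.$$
Sum (6) over $t$, take expectations, and use $4+\kappa\Lambda_j\le5\kappa\Lambda_j$. This gives
$$\mathbb E[R(T)]\le\frac{9\ell^6B}{\eta^2}+\Big(1+\frac\eta2\Big)C_c+\frac{kT}B\bar b+\underbrace{4\alpha\,\mathbb E\sum_tw_{j_t}(a_t)}_{\text{Quantity (A)}}+\underbrace{\sum_j\Lambda_j\big(2+5\kappa\,\mathbb EM_j\big)}_{\text{Quantity (B)}}.$$

By Lemma 1 and (3), Quantity (A) is at most $8\alpha\ell^4\sqrt{dT}=640\ell^7B/\eta$.

For Quantity (B), the choice of parameters gives
$$\sum_j5\kappa\Lambda_j\,\frac{10d\ell^4}{\alpha^2}\le\frac{100\ell^4\rho^2}{\alpha^2}B\le B,\qquad 5\kappa\Lambda_j\,\frac{8\tau}\alpha=2^j\,\frac{40\kappa}{\alpha\rho}\le2^j\,\frac{\eta}{2\ell^2}.$$
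The factor $2^j$ cancels the $2^{-j}$ of Lemma 1. Quantity (B) is therefore at most $5B+\frac\eta2C_c+k\bar b$.

Adding the terms and using (4) and $k\le B\le T$ proves the theorem. ∎

**Remark 1.** By Theorems 1 and 2, the minimax regret under context attacks is $\tilde\Theta(\min\{T,B+C\})$ for $T\ge d^2$, whether or not $C$ is known. With $\eta=1/\log T$, one algorithm has regret at most $(1+o(1))C$ for all budgets $C\ge B\log^6T$. Theorem 1(b) matches this whenever also $C=o(T)$.

**Remark 2.** Theorem 2 improves (1) for both types of attack. The bound (1) is nontrivial only if $T\ge d^2$, and then $B=\tilde O(d^{1/2}T^{3/4})$. The coefficient of the budget falls from at least $d^{1/2}T^{3/4}$ to $1+\eta$ for contexts, and to at most $2\sqrt{kT}$ for rewards. We do not claim that the latter is optimal; Section 6 deals with reward attacks.

**Remark 3.** With infinitely many arms, keep a finite subset whose displayed features form a $1/T$-cover of all displayed features, and use $k=d$ and the fixed probes. The best true mean drops by at most $c_t+1/T$ in round $t$. Theorem 2 then holds with $C_c+1$ added.

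## 6 COMBINING WITH A DEFENSE AGAINST REWARD ATTACKS

As in Ding et al., suppose now that the attacker targets either rewards or contexts, and the player does not know which. Let $\mathsf A$ be any algorithm whose expected regret is at most $G$ in every environment of Section 3, under every reward attack of budget $\bar C$. Put
$$G_0=650\ell^7B/\eta^2,\qquad H=4(G+\bar C+G_0),\qquad N=\lceil\log_2T\rceil .$$

> **Algorithm 2.** Make up to $N$ *attempts*. Each attempt starts a fresh copy of $\mathsf A$ and runs epochs $i=1,2,\dots$. Epoch $i$ starts a fresh copy of TieredBandit and sets $\gamma=2^{-i}$ and $S=0$. In each round:
> 1. Once the features are displayed, draw $I_t\sim\mathrm{Bernoulli}(\gamma)$. Give the round to TieredBandit if $I_t=1$, and to $\mathsf A$ otherwise.
> 2. Form $y_t$ as in Section 5.1 and add $(I_t-\gamma)y_t$ to $S$.
> 3. If $S\le-4H$, start the next epoch. If $S\ge H$, end the attempt.
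>
> If all $N$ attempts end, run a fresh TieredBandit for the remaining rounds. All copies use horizon $T$.

**Theorem 3.** *Algorithm 2 satisfies*

*(a) $\mathbb E[R(T)]\le(1+\eta)C+7NH$ under a context attack of any budget $C$;*

*(b) $\mathbb E[R(T)]\le15NH$ under a reward attack of budget at most $\bar C$.*

**Remark 4.** CW-OFUL has $G=\tilde O(d\sqrt T+d\bar C)$ (He et al., 2022, Theorem 4.2, with failure probability $1/T$). Taking $\bar C=\sqrt T$ and $\eta=1/\log T$ gives the guarantee stated in the introduction. Their Theorem 4.12 shows that, with an unrestricted number of arms, no algorithm with unattacked regret $\tilde O(d\sqrt T)$ tolerates reward budgets beyond $\tilde O(\sqrt T)$.

**Remark 5.** Let $T\ge d^2$, $1\le\bar C\le T$ and $\eta\ge1/\log T$. Theorem 1(a) gives $B=\tilde O(G)$. Also $\bar C=O(G)$, because an attacker can cancel the mean rewards of two opposite arms for $\lfloor\bar C\rfloor$ rounds. Hence $NH=\tilde O(G)$ for every $\mathsf A$, and the added protection costs only logarithmic factors.

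## 7 CONCLUSION and FUTURE WORK

A context attack of unknown budget $C$ adds $(1+o(1))C$ to a regret that is otherwise minimax optimal up to logarithms. This holds for every dimension and every finite number of arms, and it is compatible with any defense against reward attacks.

**Future Work:** Algorithm 1 keeps exponentially many experts, so a polynomial-time version is the main question we leave. Theorem 3 assumes a single type of attack, and it would be useful to have both of its guarantees under a mixed attack. We also do not know whether $\eta=0$ is possible in Theorem 2.

## 8 SUPPLEMENTARY MATERIAL

### 8.1 Proof of Theorem 1(b)

Let $\theta$ be a unit vector and $\lambda=C/T$. Every arm except arm 2 has true and displayed feature $\lambda\theta$. Arm 2 is always displayed as $0$. While budget remains, its true feature is $\theta$ with probability $\lambda$, independently across rounds, which costs the attacker $1$. In all other cases its true feature is $0$.

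Consider a round that starts with budget left. Given the past and the display, every arm has expected mean $\lambda$, while the best arm has expected mean $\lambda+(1-\lambda)\lambda$. The expected regret is thus $1-\lambda$ times the expected cost.

The total cost is distributed as $\min\{Z,C\}$, where $Z\sim\mathrm{Bin}(T,\lambda)$ has mean $C$. Finally,
$$\mathbb E\min\{Z,C\}=C-\tfrac12\mathbb E|Z-C|\ge C-\tfrac12\sqrt C.\qquad∎$$

### 8.2 Proof of Lemma 1

In a round with $j_t=j$, write $w_t=w_j(a_t)\le1$ and $h_t=\omega w_t^2\le1$. The update multiplies $\det V_j$ by $1+h_t$. Summing over these rounds,
$$\sum_th_t\le2\sum_t\log(1+h_t)\le2d\log(1+T)\le d\ell^2.\tag{7}$$
If $w_t\le\tau$ then $w_t=\sqrt{h_t}$, and otherwise $w_t=h_t/\tau$. Hence
$$\sum_tw_t\le\ell\sqrt{dT}+d\ell^2/\tau\le2\ell^2\sqrt{dT}.$$

For the second claim, let $\vartheta$ be the ideal expert's estimate and $\Phi=\|\vartheta-\theta\|_{V_j}^2$. Initially $\Phi\le1$. Projections do not increase $\Phi$, because $\theta\in\mathbb B$. A repair changes $\Phi$ by at most $-2\alpha\cdot\alpha+\alpha^2=-\alpha^2$.

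Consider the regression step of a round with $j_t=j$. Put $v=X^\top(\vartheta-\theta)$ and $\zeta=y_t-X^\top\theta$, so that $|\zeta|\le2\ell$. Before projection, the new estimate $\vartheta'$ satisfies
$$V'(\vartheta'-\theta)=V_j(\vartheta-\theta)+\omega X\zeta.$$
The Sherman–Morrison formula gives
$$\|\vartheta'-\theta\|_{V'}^2-\|\vartheta-\theta\|_{V_j}^2=\frac{\omega}{1+h_t}\big(-v^2+2v\zeta+h_t\zeta^2\big).$$
Let $m_t=\mathbb E[\zeta\mid\mathcal G_t]=(x_{t,a_t}-\tilde x_{t,a_t})^\top\theta+b_t$. Given $\mathcal G_t$, the expected increase of $\Phi$ is at most $\omega(2vm_t-v^2)_++4\ell^2h_t$. There are two cases for the first term.

- If the expert passed in this round, (5) and $\omega w_t\le\tau$ bound it by $4\alpha\tau|m_t|$.
- If it repaired, the term is at most $m_t^2\le4\ell^2\le\alpha^2/2$.

Since $\Phi\ge0$, summing and using (7) yields
$$\frac{\alpha^2}2\,\mathbb EM_j\le1+4d\ell^4+4\alpha\tau\,\mathbb E\sum_t\mathbf 1\{j_t=j\}|m_t|.$$
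The context attack is fixed before the draw, and $p(a,j)\le2^{-j}$. The last expectation is therefore at most $2^{-j}C_c+\bar b$. ∎

### 8.3 Proof of Lemma 2

Let $n_{i,a}(e,y)$ be the probability under $\nu$ that $e_i=e$ and that pulling $a$ returns $y$. It is linear and weakly continuous in $\nu$. Write $p(a)=\sum_jp(a,j)$. Then $F(p,\nu)$ is a continuous bilinear function plus
$$\sum_i\Lambda_i\sum_ap(a)\,\mathsf H(n_{i,a}),\qquad\text{where}\quad \mathsf H(n)=-\sum_{e,y}n(e,y)\log\frac{n(e,y)}{\sum_{e'}n(e',y)}.$$
The conditional entropy $\mathsf H$ is concave and continuous. The scenario space is compact, so both strategy sets are compact and convex. A continuous convex–concave function on such sets has a saddle point (Sion, 1958).

Let $(p,\nu)$ be a saddle point. For a scenario $s$, let $\nu^\lambda$ be the mixture of $\nu$, with weight $1-\lambda$, and the point mass at $s$, with weight $\lambda$.

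Suppose $\nu(e_i=e)=0$, and take $s$ with $e_i=e$. The entries of the arrays $n$ that move away from zero contribute a positive multiple of $\lambda\log(1/\lambda)$ to $F(p,\nu^\lambda)-F(p,\nu)$. All other changes are $O(\lambda)$. For small $\lambda$ this contradicts the maximality of $\nu$.

So all marginals have full support. The same holds for all posteriors, since each outcome has likelihood at least $1/4$. Hence $\mathsf H$ is differentiable at $n_{i,a}$, with partial derivatives $-\log\nu_i(e\mid a,y)$. It follows that
$$0\ge\frac{d}{d\lambda}F(p,\nu^\lambda)\Big|_{\lambda=0^+}=\psi(s;p,\nu)-F(p,\nu).\qquad∎$$

### 8.4 Proof of Lemma 3

All expectations are over $s\sim\nu$, and $\mathbb E_j=\mathbb E[\,\cdot\mid e_j]$.

**Step 1: the strategy.** Let $a^*$ be the first maximizer of $\mu$, and let $\pi(a)=\nu(a^*=a)$. Place each arm with $\pi(a)>0$ in the set $A_j$ with
$$j=\min\{J,\lfloor\log_2(1/\pi(a))\rfloor\}.$$
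Then $p(a,j)=\pi(a)\mathbf 1\{a\in A_j\}$ belongs to $\mathcal P$. Its expected regret is
$$\mathcal R=\sum_j\sum_{a\in A_j}\mathbb E\big[\mathbf 1\{a^*=a\}\,(\mu(a)-\mathbb E\mu(a))\big].\tag{8}$$
The displayed features of $A_j$ span at most $2^{j+1}$ dimensions. For $j<J$ this holds because each arm in $A_j$ has $\pi(a)>2^{-j-1}$. For $j=J$ it holds because $k<2^{J+1}$.

**Step 2: information.** Put $g_j=\mathbb E_j\mu-\mathbb E\mu$ and $D_j=\big(\sum_a\pi(a)g_j(a)^2\big)^{1/2}$.

The expectation of $\log(\nu_j(e_j\mid a,y)/q_j(e_j))$ is the sum of two terms. One is the relative entropy of the law of $e_j$ with respect to $q_j$, which is nonnegative. The other is the mutual information between $e_j$ and $y$ given $a$. By Pinsker's inequality it is at least $\mathbb ED_j^2/(2\ell^2)$.

It therefore suffices to prove
$$\mathcal R\le4\alpha\sum_{a,j}p(a,j)w_j(a)+2\sum_j\mathbb E\,\mathrm{err}_j+\Big(1+\frac\eta2\Big)\mathbb E\|\delta\|_1+\sum_j\frac{\Lambda_j\,\mathbb ED_j^2}{2\ell^2}+\frac{9\ell^6B}{\eta^2T}.\tag{9}$$

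**Step 3: predicting an arm from less likely arms.** Order $A_j$ by increasing $\pi$, breaking ties arbitrarily. For $a\in A_j$ define
$$Q_a=T^{-2}I+\sum_{a'\in A_j,\ a'\preceq a}\pi(a')\,\tilde x_{a'}\tilde x_{a'}^\top,\qquad \sigma_a=\|\tilde x_a\|_{Q_a^{-1}}.$$
Let $Q_a^-$ omit the term $a'=a$. Then
$$\pi(a)\sigma_a^2=1-\frac{\det Q_a^-}{\det Q_a}\le\log\frac{\det Q_a}{\det Q_a^-}.$$
Telescoping and the dimension bound of Step 1 give
$$\sum_{a\in A_j}\pi(a)\sigma_a^2\le2^{j+1}\log(1+T^2)\le2^j\ell^2.\tag{10}$$

Put $z_j=\mathbb E_j\vartheta-\mathbb E\vartheta$ and $\bar\delta_j=\mathbb E_j\delta-\mathbb E\delta$. Then $\|z_j\|\le2$ and $\tilde x_a^\top z_j=g_j(a)-\bar\delta_j(a)$. Let $\Delta_j=\sum_{a\in A_j}|\bar\delta_j(a)|$. Every weight in $Q_a$ is at most $\pi(a)$, so the triangle inequality gives
$$|\tilde x_a^\top z_j|\le\sigma_a\|z_j\|_{Q_a}\le\sigma_a\Big(\frac2T+D_j+\sqrt{\pi(a)}\,\Delta_j\Big).\tag{11}$$

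**Step 4: decomposition.** Call $a\in A_j$ *isolated* if $\sqrt{\pi(a)}\,\sigma_a>\eta/4$. Let $\mathcal H_a$ be the $\sigma$-algebra generated by $e_j$ if $a$ is isolated, and the trivial one otherwise. Then
$$\mu(a)-\mathbb E\mu(a)=\tilde x_a^\top(\vartheta-\mathbb E_j\vartheta)+\big(\delta(a)-\mathbb E[\delta(a)\mid\mathcal H_a]\big)+U_a,\tag{12}$$
where $U_a=g_j(a)$ for isolated arms and $U_a=\tilde x_a^\top z_j$ for the others.

For an isolated arm, $|g_j(a)|\le D_j/\sqrt{\pi(a)}\le4\sigma_aD_j/\eta$. For the other arms we use (11). In both cases,
$$|U_a|\le\sigma_a\Big(\frac{4D_j}\eta+\frac2T\Big)+\frac\eta4\Delta_j.\tag{13}$$

**Step 5: the three contributions.** Substitute (12) into (8).

*First term.* The estimate $\vartheta_j^{e_j}$ is a function of $e_j$, so
$$|\tilde x_a^\top(\vartheta-\mathbb E_j\vartheta)|\le4\alpha w_j(a)+\mathrm{err}_j+\mathbb E_j\,\mathrm{err}_j.$$
This contributes at most the first two terms of (9).

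*Second term.* Moving the conditional expectation onto the indicator shows that its contribution equals
$$\sum_j\sum_{a\in A_j}\mathbb E\Big[\big(\mathbf 1\{a^*=a\}-\nu(a^*=a\mid\mathcal H_a)\big)\,\delta(a)\Big]\le\mathbb E\|\delta\|_1.$$

*Third term.* The sets $A_j$ are disjoint, so $\sum_j\mathbb E\Delta_j\le2\,\mathbb E\|\delta\|_1$. The last part of (13) thus contributes at most $\frac\eta2\mathbb E\|\delta\|_1$. By Cauchy–Schwarz and (10), the rest contributes in tier $j$ at most
$$2^{j/2}\ell\Big(\frac4\eta\sqrt{\mathbb ED_j^2}+\frac2T\Big)\le\frac{\Lambda_j\,\mathbb ED_j^2}{2\ell^2}+\frac{8\cdot2^j\ell^4}{\eta^2\Lambda_j}+\frac{2\ell\sqrt k}T\le\frac{\Lambda_j\,\mathbb ED_j^2}{2\ell^2}+\frac{9\ell^4B}{\eta^2T}.$$

There are at most $\ell^2$ tiers, so (9) follows. ∎

### 8.5 Proof of Theorem 3

Condition on the moment at which a copy of either algorithm starts. The rounds it receives form an environment of Section 3, with all other rounds absorbed into that environment's private randomness. If the copy is stopped early, complete its run with unattacked rounds in which all features are zero. Its regret guarantee therefore applies conditionally.

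Let $\mu_t^*=\max_a\mu_t(a)$ and $\xi_t=y_t-\mathbb E[y_t\mid\mathcal G_t]$. The terms $(I_t-\gamma)(\mu_t^*+\xi_t)$ are martingale differences with conditional second moment at most $\ell^2$.

At any time in an epoch, let $W$ be the sum of these terms so far in the epoch. Let $R^{\mathsf T}$ and $R^{\mathsf A}$ be the regret incurred so far in the epoch by TieredBandit and by $\mathsf A$. Since $y_t=\mu_t^*-(\mu_t^*-\mu_t(a_t))+\xi_t+b_t$, we have
$$S=W+\sum_t(I_t-\gamma)b_t+\gamma\,(R^{\mathsf A}+R^{\mathsf T})-R^{\mathsf T}.\tag{14}$$

**Attack context.** Condition on the start of an epoch. Let $n$ be its length and $C'$ the attack cost during it. The coin $I_t$ is drawn after $c_t$ is fixed, so TieredBandit faces expected cost $\gamma\,\mathbb EC'$. Theorem 2 gives
$$\mathbb ER^{\mathsf T}\le G_0+(1+\eta)\gamma\,\mathbb EC'.$$
Here $|b_t|\le T^{-2}$ by (4), and $\mathbb E|I_t-\gamma|\le2\gamma$. Optional stopping in (14), at the end of the epoch, gives
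$$\mathbb E[R^{\mathsf A}+R^{\mathsf T}]\le\mathbb E\Big[\frac{S+G_0}\gamma+(1+\eta)C'+\frac{2n}{T^2}\Big].$$

Suppose the last epoch of an attempt has index $m$. Earlier epochs end with $S\le-4H$, and the last one ends with $S\le H+\ell$. Since $G_0,\ell\le H/4$, the terms $(S+G_0)/\gamma$ of this attempt always sum to at most
$$-3H(2^m-2)+\tfrac32H\,2^m\le6H.$$
Sum over all epochs of the at most $N$ attempts, and apply Theorem 2 to the final run. The total is at most $(1+\eta)C+6NH+G_0+2/T$, which proves (a).

**Attack rewards.** Condition on the start of an attempt. Let $Z$ be the sum of three quantities, each taken over the whole attempt:

- the regret of $\mathsf A$;
- twice the largest absolute partial sum of the martingale differences above;
- $\sum_t|b_t|$.

By Doob's inequality and (4),
$$\mathbb EZ\le G+4\ell\sqrt T+\bar C+1\le H/4.$$
Since $\gamma\le1/2$, equation (14) gives $S\le Z-R^{\mathsf T}/2$ at all times. By Markov's inequality, the attempt reaches $S\ge H$ with probability at most $1/4$.

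Also $S\ge-4H-\ell$ at all times, so $R^{\mathsf T}\le2(Z+4H+\ell)$ in every epoch. The epochs with index above $N$ together give TieredBandit at most $T2^{-N}\le1$ rounds in expectation. The expected regret of the attempt is therefore at most $G+9NH+2\le10NH$.

The expected number of attempts is at most $4/3$. The final run is reached with probability at most $4^{-N}\le1/T$, and it costs at most $2T$. The total is at most $\frac{40}3NH+2\le15NH$, which proves (b). ∎
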